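# On the best parameters of the projected MAAOR method when only the moduli of the matrix entries are known

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Linear Complementarity Problem (LCP) with an irreducible $H_+$-matrix, Hadjidimos and Tzoumas found Gauss-Seidel to be the "best" projected Matrix Analogue of the AOR (MAAOR) method, in that it minimizes a majorizer built from the moduli of the entries. We ask whether it is actually the best method that can be chosen from these moduli. The criterion is the true convergence factor in the worst case over signs, right-hand sides and starting vectors. The answer is yes among SOR methods with row-dependent parameters, and yes for complex linear systems. Among projected MAAOR methods it is no, under a mild aperiodicity condition which holds as soon as $a_{ij}a_{ji}\neq0$ for one pair $i\ne j$. Under that condition the true factor is also found exactly for all parameters near those of Gauss-Seidel. Finally, suppose that the moduli of the Jacobi matrix are symmetric with spectral radius at most $\mu$, that all earlier sweeps may be used, and that the parameters depend on the entries only through $\mu$. Then the optimal dimension-independent factor is $1-1.862\ldots(1-\mu)^{2/3}+O(1-\mu)$.

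**AMS (MOS) Subject Classifications:** Primary 65F10; Secondary 90C33

**Keywords:** linear complementarity problem, $H_+$-matrices, MAAOR method, equimodular matrices, worst-case convergence factor, Perron-Frobenius theory.

**Running Title:** Best parameters of the projected MAAOR method

## 1 Introduction

The *Linear Complementarity Problem (LCP)* with data $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a vector $z$ such that

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

Throughout, $A$ is an $H_+$-matrix. After scaling its rows we have $A=I-B$ and $B=L+U$, with $L$ strictly lower triangular, $U$ strictly upper triangular and $\rho(|B|)<1$. Then (1.1) has exactly one solution $z^*$.

Three lines of earlier work concern us.

a) The "*projected relaxation methods*" were studied by Cryer [4], Ahn [1] and Li and Dai [14], among others. Hadjidimos and Tzoumas [11] applied to (1.1) the MAAOR method of [9], which has two diagonal parameter matrices $R$ and $\Omega$. They bounded its error by a nonnegative "*majorizer*" and found the "best" parameters to be $R=\Omega=I$, that is, Gauss-Seidel. They stressed that this compares upper bounds only, and observed that the same conclusion holds for complex linear systems. Similar results for modulus-based methods are in [10, 5]. The factor guaranteed for $H_+$-matrices by the recent adaptive acceleration of Sengar, Kumar and Deepmala [16] is still that of such a majorizer.

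b) The "*worst-case analysis of linear iterations*" includes the exact SSOR convergence domain for $H$-matrices of Neumaier and Varga [15]. It also includes the optimal semi-iterative methods obtained from conformal maps; see Eiermann, Niethammer and Varga [6] and Beckermann [2]. No projection is present in these works.

c) The "*multiplier method*" of Zames and Falb [17] treats linear recurrences coupled with a monotone nonlinearity. It gives convergence rates (Lessard, Recht and Packard [12], Freeman [7]). Li, Lestas and Nagahara [13] used it to carry rates for strongly convex minimization over to projected algorithms.

The majorizer depends on $A$ only through $|B|$. This suggests a question that we have not seen asked: *is Gauss-Seidel really the fastest method that can be chosen from $|B|$ alone?* For irreducible $|B|$ we prove the following.

1. If $|B|$ has index one (Definition 3.1), the true worst-case factor near $R=\Omega=I$ is the larger of two explicit spectral radii (Theorem 3.1).
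2. Among the methods with $R=\Omega$, Gauss-Seidel is the unique best one (Theorem 4.1).
3. If the index is one, explicit MAAOR parameters arbitrarily close to $I$ have a strictly smaller worst-case factor (Theorem 4.2). For any index, a method using one older iterate does (Theorem 4.3).
4. For complex linear systems no improvement is possible, even if all earlier iterates and sweep-dependent parameters are used (Theorem 4.4).

We then determine how much can be gained from the earlier iterates when $|B|$ is symmetric and only a bound $\mu$ on its spectral radius is known. The optimal asymptotic number of sweeps per digit is of order $(1-\mu)^{-2/3}$, against $(1-\mu)^{-1}$ for Gauss-Seidel (Theorem 4.5).

Section 2 defines the methods and their worst-case factor. Section 3 contains the convergence analysis, and section 4 the results on the best parameters. Examples are given in section 5 and closing remarks in section 6.

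## 2 The methods and their worst-case convergence factor

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{Re}M=(M+M^*)/2$. The signs $\succeq,\succ$ refer to the semidefinite order, while $\ge$, $|\cdot|$ and $x_+=\max\{x,0\}$ are taken entrywise.

Let $\Omega=\operatorname{diag}(\omega_i)$ have positive diagonal and let $R=\operatorname{diag}(r_i)$ be real. The projected MAAOR method is

$$z^{(k)}=\Big(RLz^{(k)}+\big(I-\Omega+(\Omega-R)L+\Omega U\big)z^{(k-1)}-\Omega q\Big)_+ . \tag{2.1}$$

Without the projection its iteration matrix is

$$T_{R,\Omega}(B)=(I-RL)^{-1}\big(I-\Omega+(\Omega-R)L+\Omega U\big).$$

By [11, Theorem 3.1], the errors $e^{(k)}=z^{(k)}-z^*$ satisfy $|e^{(k)}|\le G_{R,\Omega}|e^{(k-1)}|$, with the majorizer

$$G_{R,\Omega}=(I-|R||L|)^{-1}\big(|I-\Omega|+|\Omega-R||L|+\Omega|U|\big).$$

More generally, a *multistep MAAOR method* is

$$z^{(k)}=\Big(\sum_{j=0}^{k-1}(Q_{kj}+S_{kj}U)z^{(j)}+\sum_{j=0}^{k}R_{kj}Lz^{(j)}-\Omega_kq\Big)_+, \tag{2.2}$$

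where the parameter matrices are diagonal and

$$\sum_jR_{kj}=\sum_jS_{kj}=I-\sum_jQ_{kj}=\Omega_k. \tag{2.3}$$

A sweep still needs only one new product with $L$ and one with $U$.

**Definition 2.1.** *The worst-case factor of a method on a class of matrices $B$ is the infimum of the numbers $\sigma>0$ for which there is a constant $C$ such that*
$$\|e^{(k)}\|\le C\sigma^k\|e^{(0)}\|$$
*for all $B$ in the class and all $q$, $z^{(0)}$ and $k$. For (2.1), on the class of all real $B$ with a given $|B|$, it is denoted by $\Phi(R,\Omega)$.*

**Remark 2.1.** Fix $B$, $e^{(0)}$ and $k$. Take $z^*$ with large positive components and $q=-Az^*$. By (2.3), the first $k$ errors then obey (2.2) with $q=0$ and without projection. We call this the *linear error recurrence*. In particular $\Phi(R,\Omega)\ge\rho(T_{R,\Omega}(B))$ for every $B$ in the class. Since $G_{I,I}=T_{I,I}(|B|)$, it follows that

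$$\Phi(I,I)=\rho_0:=\rho\big((I-|L|)^{-1}|U|\big).$$

A positive diagonal change of variables commutes with all these methods, so it does not alter $\Phi$.

Stationary methods are conveniently described by a *symbol*

$$Z(w)=H_0(w)-H_1(w)L-H_2(w)U=\sum_{j\ge0}Z_jw^j .$$

Here the $H_i$ are power series with real diagonal coefficients and radius of convergence greater than one. We require that $H_2(0)=0$, and that $H_0(0)$ and $\Omega:=H_0(1)=H_1(1)=H_2(1)$ have positive diagonals. Put $z^{(j)}=z^{(0)}$ for $j<0$. For $k\ge1$ the iterate $z^{(k)}$ is defined by

$$z^{(k)}\ge0,\qquad s^{(k)}:=\sum_{j\ge0}Z_jz^{(k-j)}+\Omega q\ge0,\qquad (z^{(k)})^Ts^{(k)}=0. \tag{2.4}$$

Solving (2.4) row by row gives a method of the form (2.2)–(2.3). The symbol of (2.1) is

$$Z(w)=(I-RL)\big(I-wT_{R,\Omega}(B)\big)=\Omega\Big[I-(w-1)X-\big(I-(w-1)Y\big)L-wU\Big], \tag{2.5}$$

where $X=\Omega^{-1}-I$ and $Y=\Omega^{-1}R-I$.

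## 3 Convergence of the projected methods

Our substitute for the majorizer is a criterion of Zames-Falb type [17, 12, 7]. We prove the form that is needed.

**Lemma 3.1.** *Let $0<\sigma<1$ and $M=\sum_j\|Z_j\|\sigma^{-j}<\infty$. Let $\Delta_0\succ0$ and $\Delta_1$ be diagonal, with $0\le\Delta_1\le\sigma\Delta_0$. Suppose that for some $\eta>0$*

$$\operatorname{Re}\big[(\Delta_0-\bar u\Delta_1)Z(u/\sigma)\big]\succeq\eta I\qquad\text{for all }|u|=1. \tag{3.1}$$

*Then, for all $q$, $z^{(0)}$ and $k\ge1$, the iterates (2.4) satisfy*
$$\|e^{(k)}\|\le\frac{2M\|\Delta_0\|}{\eta(1-\sigma)}\,\sigma^k\|e^{(0)}\|.$$

Proof: Let $s^*=\Omega(Az^*+q)$, so that $s^{(k)}-s^*=\sum_jZ_je^{(k-j)}$. Fix $K\ge1$. For $1\le k\le K$ put
$$x_k=\sigma^{-k}e^{(k)},\qquad y_k=\sigma^{-k}(s^{(k)}-s^*).$$
Extend the first sequence by $x_k=0$ for $k\le0$ and $x_k=\Delta_0^{-1}\Delta_1x_{k-1}$ for $k>K$. It is summable, and $v_k=\Delta_0x_k-\Delta_1x_{k-1}$ vanishes unless $1\le k\le K$.

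Consider one component and suppress its index. For $k,l\ge1$, complementarity gives
$$(z^{(l)}-z^*)(s^{(k)}-s^*)\ge-(z^{(l)}s^*+z^*s^{(k)}),$$
with equality if $l=k$. Hence, for $0\le d\le\sigma$,

$$\sum_{k=1}^K(x_k-dx_{k-1})y_k\le-\sum_{k=1}^K\sigma^{-2k}(z^{(k)}s^*+z^*s^{(k)})+\sum_{k=2}^K\sigma^{2-2k}(z^{(k-1)}s^*+z^*s^{(k)})\le0 .$$

Summing over the components with the weights in $\Delta_0$ gives $\sum_kv_k^Ty_k\le0$.

For $1\le k\le K$ we have $y_k=\sum_j\sigma^{-j}Z_jx_{k-j}+h_k$, where $h_k=\sigma^{-k}\sum_{j\ge k}Z_je^{(0)}$. Moreover $\sum_k\|h_k\|\le M\|e^{(0)}\|/(1-\sigma)$. By Parseval's identity and (3.1),

$$\eta\sum_k\|x_k\|^2\le\sum_{k=1}^Kv_k^T(y_k-h_k)\le2\|\Delta_0\|\Big(\sum_k\|x_k\|^2\Big)^{1/2}\frac{M\|e^{(0)}\|}{1-\sigma}.$$

This bounds $\|x_K\|$ as claimed. □

From here to the end of section 4.1, $|B|$ is fixed and irreducible, and $n\ge2$.

**Definition 3.1.** *An arc $i\to j$ of the graph of $|B|$ is called upper if $i<j$. The index $\nu$ of $|B|$ is the greatest common divisor of the numbers of upper arcs on the directed cycles.*

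If $b_{ij}b_{ji}\ne0$ for a single pair, then $\nu=1$. This covers all the examples in [11].

The function $s\mapsto\rho(|L|+s|U|)$ increases continuously and strictly from $0$ to $\infty$. It therefore equals one at a unique $t>1$. The matrix $I-|L|-w|U|$ is nonsingular for $|w|<t$ and singular for $w=t$, so $\rho_0=1/t$. After a diagonal similarity by its Perron vector, we may assume that

$$P=(p_{ij}):=|L|+t|U|\quad\text{is row stochastic.} \tag{3.2}$$

Let $\pi>0$ be the probability vector with $\pi^TP=\pi^T$, and let $\Pi=\operatorname{diag}(\pi_i)$. The next lemma is where it matters that $B$ is real.

**Lemma 3.2.** *There is $c_1>0$ such that, for every real $B$ with the given moduli and every $|u|=1$,*
$$N(u):=\operatorname{Re}\big[\Pi(I-L-tuU)\big]\succeq c_1|u^{2\nu}-1|^2I .$$
*The kernel of $N(u)$ has dimension at most one.*

Proof: On each arc put $\epsilon_{ij}=\operatorname{sign}b_{ij}$ if $i>j$, and $\epsilon_{ij}=u\operatorname{sign}b_{ij}$ if $i<j$. By (3.2) and $\pi^TP=\pi^T$,

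$$\xi^*N(u)\xi=\tfrac12\sum_{i,j}\pi_ip_{ij}|\xi_i-\epsilon_{ij}\xi_j|^2=:S^2,\qquad S\ge0 .$$

By irreducibility a kernel vector is determined by one of its components.

Below, the implied constants depend only on $|B|$. On every arc $\xi_i-\epsilon_{ij}\xi_j=O(S)$, and hence $|\xi_i|-|\xi_j|=O(S)$ for all $i,j$. Go twice around a cycle which passes through $i$ and has $m$ upper arcs. The signs cancel, and we get $(u^{2m}-1)\xi_i=O(S)$. Thus $|u^{2m}-1|\,\|\xi\|=O(S)$.

Finally, write $\nu=\sum_la_lm_l$ with integers $a_l$ and such counts $m_l$. Then $|u^{2\nu}-1|\le\sum_l|a_l||u^{2m_l}-1|$, and the estimate follows. □

For real $w$ such that $I-(w-1)X$ and $I-(w-1)Y$ have positive diagonals, define the nonnegative matrix

$$J(w)=\big(I-(w-1)X\big)^{-1}\Big(\big(I-(w-1)Y\big)|L|+|w||U|\Big).$$

Put $T^\pm=T_{R,\Omega}(|L|\pm|U|)$. If $\rho(J(w))=1$, then (2.5) shows that $1/w$ is an eigenvalue of $T^+$ when $w>0$, and of $T^-$ when $w<0$. By Remark 2.1,

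$$\rho(J(w))=1\quad\Longrightarrow\quad \frac1{|w|}\le\max\{\rho(T^+),\rho(T^-)\}\le\Phi(R,\Omega). \tag{3.3}$$

Near Gauss-Seidel there is a converse.

**Lemma 3.3.** *Let $\nu=1$. For all $(R,\Omega,s)$ in some neighbourhood of $(I,I,t)$, the two inequalities $\rho(J(s))<1$ and $\rho(J(-s))<1$ together imply $\Phi(R,\Omega)\le1/s$.*

Proof: Let $x^\pm$ and $y^\pm$ be the right and left Perron vectors of $J(\pm s)$, with component sums $n$ and $1$ respectively. Put $W^\pm=\operatorname{diag}(y_i^\pm/x_i^\pm)$. Apply $2ab\le a^2+b^2$ to the numbers $|\xi_i|/x_i^\pm$. This gives
$$|\xi|^TW^\pm J(\pm s)|\xi|\le\rho(J(\pm s))\,\xi^*W^\pm\xi .$$
By (2.5), the matrices $\Delta^\pm=W^\pm\big(I-(\pm s-1)X\big)^{-1}\Omega^{-1}$ therefore satisfy

$$\operatorname{Re}\big[\Delta^\pm Z(\pm s)\big]\succ0\quad\text{for every }B\text{ with the given moduli.} \tag{3.4}$$

Multiply $\Delta^-$ by the scalar $\max_i\Delta_{ii}^+/\Delta_{ii}^-$. Then (3.4) persists and $\Delta^-\ge\Delta^+$. Set
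$$\Delta_0=\tfrac12(\Delta^-+\Delta^+),\qquad \Delta_1=\tfrac12(\Delta^--\Delta^+).$$
As $(R,\Omega,s)\to(I,I,t)$ we have $J(\pm s)\to P$, so $\Delta_0\to\Pi$ and $\Delta_1\to0$. In particular $0\le\Delta_1\le\Delta_0/s$ in a neighbourhood.

Fix one of the finitely many $B$ and consider
$$F(\varphi)=\operatorname{Re}\big[(\Delta_0-e^{-\mathrm i\varphi}\Delta_1)Z(se^{\mathrm i\varphi})\big].$$
The coefficients of this trigonometric polynomial tend to those of $N(e^{\mathrm i\varphi})$. Let $\lambda(\varphi)$ and $\lambda_0(\varphi)$ be the least eigenvalues of $F(\varphi)$ and $N(e^{\mathrm i\varphi})$. Since $F(-\varphi)=\overline{F(\varphi)}$, the function $\lambda$ is even about each $\varphi_0$ with $e^{\mathrm i\varphi_0}=\pm1$. By (3.4), $\lambda(\varphi_0)>0$.

By Lemma 3.2, $\lambda_0$ can vanish only at such a point $\varphi_0$. If it does, it is a simple eigenvalue there, and $\lambda_0''(\varphi_0)>0$. A simple eigenvalue depends smoothly on $\varphi$ and on the coefficients jointly. Hence $\lambda''>0$ on a fixed open interval centred at $\varphi_0$, for all $(R,\Omega,s)$ close enough to $(I,I,t)$. Being even and convex, $\lambda$ is at least $\lambda(\varphi_0)>0$ on this interval.

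Outside these intervals $\lambda_0$ has a positive minimum, so there $\lambda>0$ by continuity, after shrinking the neighbourhood. Thus Lemma 3.1 applies with $\sigma=1/s$. □

**Theorem 3.1.** *Let $|B|$ be irreducible of index one. For all diagonal $(R,\Omega)$ in some neighbourhood of $(I,I)$,*

$$\Phi(R,\Omega)=\max\Big\{\rho\big(T_{R,\Omega}(|L|+|U|)\big),\ \rho\big(T_{R,\Omega}(|L|-|U|)\big)\Big\}.$$

Proof: As $(R,\Omega)\to(I,I)$, both $J(s)$ and $J(-s)$ tend to $|L|+s|U|$, uniformly for $0\le s\le2t$. So there is a least $\tau>0$ with $\max_\pm\rho(J(\pm\tau))=1$, and $\tau\to t$. Lemma 3.3 with $s\uparrow\tau$ gives $\Phi\le1/\tau$. Now (3.3) gives equality. □

## 4 The best parameters

### 4.1 Matrices with given moduli

#### 4.1.1 The case $R=\Omega$

Here the conclusion drawn from the majorizer holds for the true factor too.

**Theorem 4.1.** *Let $|B|$ be irreducible. Then $\Phi(\Omega,\Omega)>\rho_0$ for every positive diagonal $\Omega\ne I$.*

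Proof: We have $Y=0$ and $X=\operatorname{diag}(\chi_i)\ne0$, with $\chi_i>-1$. Since $\rho(J(0))=0$, by (3.3) it suffices to show that $\rho(J(w))$ passes through one at some $|w|<t$.

Suppose first that one of the functions $1-(w-1)\chi_i$ has a zero in $[-t,t]$. Let $w_0\neq0$ be such a zero of least modulus. Every vertex lies on a cycle, so $\rho(J(w))\to\infty$ as $w$ moves from $0$ to $w_0$. This settles that case.

Otherwise $J$ is defined on all of $[-t,t]$. We use the inequality of Friedland and Karlin [8],
$$\log\rho\big(\operatorname{diag}(d_i)P\big)\ge\sum_i\pi_i\log d_i\qquad(d_i>0).$$
(It follows by taking logarithms in the Perron equation, using concavity and averaging with $\pi$.) With $\theta_\pm=\pm t-1$ it gives

$$\log\rho(J(\pm t))\ge-\sum_i\pi_i\log(1-\theta_\pm\chi_i)>\theta_\pm\sum_i\pi_i\chi_i .$$

The numbers $\theta_\pm$ have opposite signs, so one of the two right sides is nonnegative. Hence $\rho(J(t))>1$ or $\rho(J(-t))>1$. □

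#### 4.1.2 Gauss-Seidel is not the best MAAOR method

With $P$ as in (3.2), define

$$f_{ij}=\begin{cases}(j-i)/n,&j>i,\\ 1+(j-i)/n,&j<i,\end{cases}\qquad\qquad \alpha_i=\sum_{j\ne i}p_{ij}f_{ij}.$$

These numbers lie in $(0,1)$ and depend only on $|B|$.

**Theorem 4.2.** *Let $|B|$ be irreducible of index one, and let*

$$\omega_i=\frac1{1+\varepsilon\alpha_i},\qquad r_i=(1+\varepsilon)\,\omega_i\qquad(i=1,\dots,n). \tag{4.1}$$

*Then $\Phi(R,\Omega)<\Phi(I,I)$ for all sufficiently small $\varepsilon\ne0$, of either sign.*

Proof: Here $X=\varepsilon\operatorname{diag}(\alpha_i)$ and $Y=\varepsilon I$. Let $w=\pm t$ and $\theta=\varepsilon(w-1)$. Then $0<|\theta|<1$ for small $\varepsilon\ne0$. Take the positive vector with components $x_i=(1-\theta)^{i/n}$. Bernoulli's inequality $(1-\theta)^f<1-f\theta$, valid for $0<f<1$, gives

$$\frac{(J(w)x)_i}{x_i}=\frac{\sum_{j\ne i}p_{ij}(1-\theta)^{f_{ij}}}{1-\theta\alpha_i}<1\qquad(i=1,\dots,n).$$

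Thus $\rho(J(\pm t))<1$. By continuity $\rho(J(\pm s))<1$ for all $s>t$ close enough to $t$. Lemma 3.3 now gives $\Phi(R,\Omega)\le1/s<\rho_0$. □

**Remark 4.1.** In (4.1), $R$ is a scalar multiple of $\Omega$, so the improvement already occurs within the Generalized AOR family [14]. For small $\varepsilon<0$ the parameters even lie in the convergence intervals of [11, Table 2, Case (iv)].

The assumption on the index can be dropped if an older iterate is used.

**Theorem 4.3.** *Let $|B|$ be irreducible of any index $\nu$. For all $\omega>1$ sufficiently close to one, the method*

$$z^{(k)}=\Big((1-\omega)z^{(k-2\nu)}+\omega\big(Lz^{(k)}+Uz^{(k-1)}-q\big)\Big)_+$$

*has worst-case factor less than $\rho_0$ on the real matrices with moduli $|B|$.*

Proof: Put $\varepsilon=1-1/\omega$. The method has the symbol $Z(w)=(1-\varepsilon+\varepsilon w^{2\nu})I-L-wU$. For $|u|=1$,

$$\operatorname{Re}\big[\Pi Z(tu)\big]=N(u)+\varepsilon\Big(t^{2\nu}-1-\tfrac12t^{2\nu}|u^{2\nu}-1|^2\Big)\Pi .$$

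By Lemma 3.2 this is positive definite when $0<\varepsilon t^{2\nu}\le2c_1$. The left side stays positive definite if $Z(tu)$ is replaced by $Z(su)$ with $s$ slightly larger than $t$. Apply Lemma 3.1 with $\sigma=1/s$, $\Delta_0=\Pi$ and $\Delta_1=0$. □

#### 4.1.3 The LCP versus complex linear systems

For the linear system $(I-B)z+q=0$ with complex $B$, use (2.2)–(2.3) without projection and allow complex parameters. The majorizer cannot distinguish this problem from the LCP [11, section 6]. The true factor can.

**Theorem 4.4.** *Let $|B|$ be irreducible. On the complex matrices with these moduli, every such method has worst-case factor at least $\rho_0$. Gauss-Seidel attains this value.*

Proof: Run the linear error recurrence with $B=|L|+\zeta|U|$ and $e^{(0)}=\mathbf 1=(1,\dots,1)^T$. By induction, $e^{(k)}$ is a polynomial in $\zeta$ of degree at most $k$. At $\zeta=t$ we have $B\mathbf 1=\mathbf 1$ by (3.2), so (2.3) gives $e^{(k)}=\mathbf 1$.

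Apply the maximum principle to $\zeta^{-k}\mathbf 1^Te^{(k)}$ in $|\zeta|\ge1$, including $\infty$. It yields a point with $|\zeta|=1$ and $|\mathbf 1^Te^{(k)}|\ge nt^{-k}$. The corresponding $B$ has the given moduli, and $\|e^{(k)}\|\ge\rho_0^k\|e^{(0)}\|$.

For Gauss-Seidel, $|e^{(k)}|\le G_{I,I}^k|e^{(0)}|$, so its factor is $\rho_0$. □

### 4.2 Matrices with symmetric moduli

We now ask how large the gain can be. For $0<\mu<1$, let $\mathcal C_\mu$ consist of the real matrices $B$ of all orders that have zero diagonal, $|B|=|B|^T$ and $\rho(|B|)\le\mu$. The signs of $b_{ij}$ and $b_{ji}$ are unrelated. Let $\mathcal C_\mu^{\rm rb}$ be the subclass of "*red-black*" matrices

$$B=\begin{bmatrix}0&B_{12}\\B_{21}&0\end{bmatrix}. \tag{4.2}$$

Consider the multistep methods whose parameters depend only on $\mu$, the order (and block sizes), the row and the sweep. Let $\Phi_\mu$ and $\Phi_\mu^{\rm rb}$ be the infima of their worst-case factors on the two classes. The constant in Definition 2.1 is thus required to be independent of $n$.

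Let $\psi$ map $|\zeta|>1$ conformally onto the exterior of the square $\Diamond=\{\beta:|\operatorname{Re}\beta|+|\operatorname{Im}\beta|\le1\}$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. This map is odd, and the Schwarz-Christoffel formula gives

$$\psi(1)=1,\qquad\psi'(\zeta)=c\sqrt{1-\zeta^{-4}},\qquad c=\frac{\Gamma(1/4)^2}{(2\pi)^{3/2}}=0.8346\ldots \tag{4.3}$$

The same square occurs as the numerical range of random tridiagonal sign operators [3]. Let $\kappa$ and $\hat\kappa$ be the unique roots in $(0,1)$ of

$$\mu\,\psi(1/\kappa)=1,\qquad\qquad \mu\,\psi(1/\hat\kappa)\sqrt{\tfrac12(\hat\kappa^2+\hat\kappa^{-2})}=1. \tag{4.4}$$

**Theorem 4.5.** *We have $\Phi_\mu^{\rm rb}=\kappa^2$ and $\kappa^2\le\Phi_\mu\le\hat\kappa^2$. The upper bounds are achieved by stationary methods with scalar parameters. As $\mu\to1$, both $\Phi_\mu$ and $\Phi^{\rm rb}_\mu$ are*

$$1-2\Big(\frac3{4c}\Big)^{2/3}(1-\mu)^{2/3}+O(1-\mu),\qquad\text{where }2\Big(\frac3{4c}\Big)^{2/3}=1.862\ldots$$

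Proof: a) *Upper bounds.* For $v=\zeta^{-2}$ put
$$f(v)=\frac{\psi(\zeta)}{\zeta\psi'(\zeta)},\qquad g(v)=\frac1{\psi'(\zeta)}.$$
These functions are analytic in $|v|<1$ and have real Taylor coefficients, with $f(0)=1$ and $g(0)=1/c$.

By (4.3), $1+\zeta\psi''/\psi'=(1+\zeta^{-4})/(1-\zeta^{-4})$ has positive real part. So the images of the circles $|\zeta|=\text{const}>1$ are convex curves surrounding $\Diamond$, with outer normal $\zeta\psi'(\zeta)$. Hence
$$\operatorname{Re}\frac{\psi(\zeta)-\beta}{\zeta\psi'(\zeta)}\ge0\qquad(\beta\in\Diamond).$$
This is the classical positivity behind the estimates for Faber polynomials [2]. Taking $\beta=\pm1,\pm\mathrm i$ gives

$$\operatorname{Re}f(v)\ge\max\big\{|\operatorname{Re}(\sqrt v\,g(v))|,\ |\operatorname{Im}(\sqrt v\,g(v))|\big\}. \tag{4.5}$$

Let $\tau=\hat\kappa$ for $\mathcal C_\mu$, and $\tau=\kappa$ for $\mathcal C_\mu^{\rm rb}$. Put $b=\psi(1/\tau)$ and take

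$$Z(w)=f(\tau^2w)I-b\tau\,g(\tau^2w)(L+wU). \tag{4.6}$$

This is a symbol, since $f(\tau^2)=b\tau g(\tau^2)>0$. For $0<h<1$ define, on $|v|\le1$,
$$Z^{[h]}(v)=f(h^2v)I-hb\,g(h^2v)\big(\tau L+\tau^{-1}vU\big).$$

Let $v=u^2$ with $|u|=1$, and put $m=hu\,g(h^2u^2)$. The diagonal entries of $\operatorname{Re}Z^{[h]}(v)$ equal $\operatorname{Re}f(h^2v)$. Since $b_{ji}=\pm b_{ij}$, its $(i,j)$ entry for $i>j$ has modulus

$$\tfrac12b\,|b_{ij}|\,\big|\tau m\pm\tau^{-1}\bar m\big|\le b\,|b_{ij}|\sqrt{\tfrac12(\tau^2+\tau^{-2})}\ \operatorname{Re}f(h^2v), \tag{4.7}$$

where (4.5) was used. For $B\in\mathcal C_\mu$ we have $\big\||B|\big\|\le\mu$, so (4.4) gives $\operatorname{Re}Z^{[h]}(v)\succeq0$ on $|v|=1$. By the minimum principle this holds inside the disk too. Letting $h\to1$, we obtain
$$\operatorname{Re}Z(w)\succeq0\qquad(|w|<\tau^{-2}).$$
Also $\operatorname{Re}Z(0)\succeq\big(1-\frac{b\mu}{2c}\big)I\succeq\frac25I$. For $\tau^2<\sigma<1$, Harnack's inequality applied to $\operatorname{Re}\xi^*Z(w)\xi$ now yields

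$$\operatorname{Re}Z(u/\sigma)\succeq\frac25\cdot\frac{\sigma-\tau^2}{\sigma+\tau^2}\,I\qquad(|u|=1).$$

Apply Lemma 3.1 with $\Delta_0=I$ and $\Delta_1=0$. Since $\|L\|,\|U\|\le\mu$, its constant depends only on $\mu$ and $\sigma$. Thus $\Phi_\mu\le\hat\kappa^2$.

In the red-black case let $D=\operatorname{diag}(I,\tau I)$. Then $D^{-1}(\tau L+\tau^{-1}vU)D=L+vU$. The same argument applies to $D^{-1}ZD$, and the square root disappears from (4.7). Lemma 3.1 with $\Delta_0=D^{-2}$ and $\Delta_1=0$ gives $\Phi_\mu^{\rm rb}\le\kappa^2$.

b) *Lower bound.* Fix a method and $k\ge1$. Take $k(k+2)+2$ rows in each block of (4.2), and call the rows of the first block red and the others black. In the linear error recurrence, eliminate the earlier values of the $i$th component. This gives

$$e_i^{(l)}=a_l^i\,e_i^{(0)}+\sum_{j=0}^ka_{lj}^i\,(Be^{(j)})_i\qquad(1\le l\le k). \tag{4.8}$$

The coefficients depend only on the parameters of row $i$. By (2.3), $a_l^i+\sum_ja_{lj}^i=1$. Moreover $a_{lj}^i=0$ for $j\ge l$ if $i$ is red, and for $j>l$ if $i$ is black.

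The coefficients of a row form a point of $\mathbb R^{k(k+2)}$. Radon's theorem says that any $d+2$ points of $\mathbb R^d$ can be split into two groups whose convex hulls meet. So there are two probability vectors with disjoint supports on the red rows which give the same averages $a_l^{\rm r},a_{lj}^{\rm r}$ of the coefficients. Let $v_1,v_2\in\mathbb R^n$ be their entrywise square roots. Choose $v_3,v_4$ and $a_l^{\rm b},a_{lj}^{\rm b}$ in the same way on the black rows. The columns of $V=[v_1\ v_2\ v_3\ v_4]$ are nonnegative unit vectors with disjoint supports.

For $\beta=\beta_1+\mathrm i\beta_2\in\mu\Diamond$ put

$$B=V\begin{bmatrix}0&M_\beta\\M_\beta&0\end{bmatrix}V^T,\qquad M_\beta=\begin{bmatrix}\beta_1&-\beta_2\\\beta_2&\beta_1\end{bmatrix}.$$

Then $|B|$ is symmetric with spectral radius $|\beta_1|+|\beta_2|$, so $B\in\mathcal C_\mu^{\rm rb}$. Start from $e^{(0)}=v_1+v_3$, and set
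$$\xi_l=(v_1+\mathrm iv_2)^Te^{(l)},\qquad \eta_l=(v_3+\mathrm iv_4)^Te^{(l)}.$$
Multiplying (4.8) by $V^T$ gives $\xi_0=\eta_0=1$ and

$$\xi_l=a_l^{\rm r}+\beta\sum_{j<l}a_{lj}^{\rm r}\eta_j,\qquad\qquad\eta_l=a_l^{\rm b}+\beta\sum_{j\le l}a_{lj}^{\rm b}\xi_j .$$

Hence $p(\beta)=(\xi_k+\eta_k)/2$ is a polynomial of degree at most $2k$, with $p(1)=1$.

We finish with the usual Bernstein-Walsh argument (cf. [6]). The function $\zeta^{-2k}p(\mu\psi(\zeta))$ is analytic in $|\zeta|>1$, including $\infty$, and equals $\kappa^{2k}$ at $\zeta=1/\kappa$. So $|p(\beta)|\ge\kappa^{2k}$ for some $\beta$ on the boundary of $\mu\Diamond$. For this $\beta$,

$$\|e^{(k)}\|^2\ge|\xi_k|^2+|\eta_k|^2\ge2|p(\beta)|^2\ge\kappa^{4k}\|e^{(0)}\|^2 .$$

Since $k$ was arbitrary, Remark 2.1 gives $\Phi_\mu\ge\Phi_\mu^{\rm rb}\ge\kappa^2$.

c) *Asymptotics.* By (4.3), $\psi(1+x)=1+\frac{4c}3x^{3/2}+O(x^{5/2})$ as $x\downarrow0$. With $1+x=1/\kappa$ or $1+x=1/\hat\kappa$, either equation in (4.4) reads
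$$\tfrac{4c}3x^{3/2}+O(x^2)=(1-\mu)/\mu .$$
Thus $x=\big(3(1-\mu)/(4c)\big)^{2/3}+O(1-\mu)$, and $(1+x)^{-2}$ has the stated expansion. □

## 5 Numerical examples

The figures below are evaluations of proved formulas, not results of computer runs.

**Example 5.1:** We give an explicit gain for the ordinary two-parameter projected AOR method. Let $B$ have the form (4.2), with $|B|$ symmetric and $\rho(|B|)=\mu$. Then $\rho_0=\mu^2$. For $12/37\le\sigma<1$ take

$$\omega=1-\frac\sigma6,\qquad r=\frac{37\,\omega}{37-12\sigma}.$$

We claim that $\Phi(rI,\omega I)\le\sigma$ whenever

$$\mu^2<\frac{37\sigma}{36\,\omega r}=\sigma+\frac{\sigma(1-\sigma^2)}{(6-\sigma)^2}. \tag{5.1}$$

In Lemma 3.1 choose
$$\Delta_0-\bar u\Delta_1=\operatorname{diag}\Big(\frac\sigma\omega\big(1-\tfrac{12}{37}\bar u\big)I,\ \frac1rI\Big),$$
and put $x=\operatorname{Re}u$. The diagonal blocks of the matrix in (3.1) are $\frac{\sigma(234-109x)}{222\,\omega}I$ and $\frac{6-x}{6r}I$. Its upper right block is $-\frac12(1-\frac{12}{37}\bar u)(uB_{12}+B_{21}^T)$, whose squared norm is at most $\mu^2(1513-888x)(1+|x|)/2738$. Positive definiteness follows from (5.1) and the identities

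$$2(234-109x)(6-x)-(1513-888x)(1+x)=(1-x)(1295-1106x),$$
$$2(234-109x)(6-x)-(1513-888x)(1-x)=(1+x)(1295-670x),$$

whose right sides are nonnegative on $[-1,1]$.

As $\mu\to1$, (5.1) allows $1-\sigma\sim\frac{25}{23}(1-\mu^2)$, a saving of $8\%$ of the sweeps. For instance, if $\mu^2=0.906$, then $\omega=0.85$ and $r\approx1.2004$ give a factor of at most $0.9$ for all signs. For these values $\mu^2(2r-\omega)/\omega>1$, so $\rho(G_{R,\Omega})>1$ and the majorizer does not even prove convergence.

**Example 5.2:** Table 1 evaluates Theorem 4.5. Its last column is the asymptotic ratio of the numbers of sweeps needed by Gauss-Seidel and by (4.6) on the red-black class.

| $\mu$ | Gauss-Seidel, red-black: $\mu^2$ | Optimum, red-black: $\kappa^2$ | Bound, any ordering: $\hat\kappa^2$ | $\log\kappa/\log\mu$ |
|---|---|---|---|---|
| 0.9 | 0.810 | 0.651 | 0.709 | 2.0 |
| 0.99 | 0.980 | 0.917 | 0.925 | 4.3 |
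| 0.999 | 0.9980 | 0.9815 | 0.9825 | 9.3 |
| 0.9999 | 0.9998 | 0.9960 | 0.9961 | 20.1 |

Table 1: Worst-case factors for symmetric moduli and arbitrary signs

## 6 Concluding remarks and discussion

For irreducible matrices, the optimality of Gauss-Seidel found in [11] from the majorizer is a property of the true iteration when $R=\Omega$, and also for complex linear systems. For the LCP with index one it fails once $R$ may differ from $\Omega$. Lemma 3.2 explains the difference. Complex phases can make the Gauss-Seidel symbol singular anywhere on the circle $|w|=1/\rho_0$. Real signs can do so at no more than $2\nu$ points, and only these have to be improved.

The results have some limits. The neighbourhood in Theorem 3.1 and the gain in Theorem 4.2 depend on $|B|$, and the gain may be small. The method (4.6) stores all earlier iterates, and Theorem 4.5 counts sweeps, not arithmetic operations. Its lower bound does not cover parameters computed from the individual entries of $|B|$.

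We have not determined the global minimum of $\Phi(R,\Omega)$, the best one-step parameters when $\nu>1$, or the exact position of $\Phi_\mu$ in $[\kappa^2,\hat\kappa^2]$.

## References

[1] Ahn, B. H.: Solution of nonsymmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. **33**, 175–185 (1981)

[2] Beckermann, B.: Image numérique, GMRES et polynômes de Faber. C. R. Math. Acad. Sci. Paris **340**, 855–860 (2005)

[3] Chandler-Wilde, S. N., Chonchaiya, R., Lindner, M.: On the spectra and pseudospectra of a class of non-self-adjoint random matrices and operators. Oper. Matrices **7**, 739–775 (2013)

[4] Cryer, C. W.: The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control **9**, 385–392 (1971)

[5] Cvetković, Lj., Hadjidimos, A., Kostić, V.: On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. Numer. Algor. **67**, 793–806 (2014)

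[6] Eiermann, M., Niethammer, W., Varga, R. S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. **47**, 505–533 (1985)

[7] Freeman, R. A.: Noncausal Zames-Falb multipliers for tighter estimates of exponential convergence rates. Proc. American Control Conference (2018)

[8] Friedland, S., Karlin, S.: Some inequalities for the spectral radius of non-negative matrices and applications. Duke Math. J. **42**, 459–490 (1975)

[9] Hadjidimos, A.: The matrix analogue of the scalar AOR iterative method. J. Comput. Appl. Math. **288**, 366–378 (2015)

[10] Hadjidimos, A., Lapidakis, M., Tzoumas, M.: On iterative solution for the linear complementarity problem with an $H_+$-matrix. SIAM J. Matrix Anal. Appl. **33**, 97–110 (2012)

[11] Hadjidimos, A., Tzoumas, M.: The solution of the linear complementarity problem by the matrix analogue of the accelerated overrelaxation iterative method. Numer. Algor. **73**, 665–684 (2016)

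[12] Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)

[13] Li, M., Lestas, I., Nagahara, M.: First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts. arXiv:2503.13965

[14] Li, Y., Dai, P.: Generalized AOR methods for linear complementarity problem. Appl. Math. Comput. **188**, 7–18 (2007)

[15] Neumaier, A., Varga, R. S.: Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to $H$-matrices. Linear Algebra Appl. **58**, 261–272 (1984)

[16] Sengar, A. K. S., Kumar, B., Deepmala: Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems. arXiv:2612.14507 (2026)

[17] Zames, G., Falb, P. L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
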